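# Beyond the Support: Interpretability through Accuracy in Separable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A separable regression model is read through its univariate factors, but it is trained only to predict, and only where the data lie. We prove that accurate prediction forces accurate factors. Let the regression function be a signed sum of $r$ positive products in at least three features, and suppose that additive models are identifiable under the design. If the features have a joint density, on a support of any shape, and the true factors are locally linearly independent, then every fit with at most $r$ products and small prediction error $\varepsilon$ recovers each factor to order $\varepsilon$ in probability. The fit needs no smoothness, boundedness or optimality. For generic targets and fits from a compact class, it suffices that each *pair* of features has a density, so the data may lie on a two-dimensional surface in $\mathbb R^p$, whatever $p$ and $r$ are. Consequently, the factors and the predictions outside the support can be learned at the one-dimensional nonparametric rate. Under uniform versions of the assumptions, a polynomial-time estimator attains this rate.

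## 1 Introduction

Glass-box models are fitted for one purpose and trusted for another. Training controls the prediction error on the observed data. Users then inspect components, and compute partial dependence functions that evaluate the model where no data were seen.

Tensor Separation Learning (TSL), introduced by Liu and Hiabu (2026), fits models of the form

$$
m(\mathbf x)=\sum_{\ell=1}^r G_\ell(\mathbf x),\qquad G_\ell(\mathbf x)=s_\ell\prod_{j=1}^p g_{\ell j}(x_j),\qquad g_{\ell j}=e^{\xi_{\ell j}},\quad s_\ell\in\{-1,1\}. \tag{1}
$$

A fit with $R$ stages has $r\le 2R$. Liu and Hiabu show that partial dependence plots display the *fitted* factors exactly. Whether these factors say anything about the population is a separate question. They name non-identifiability as the main weakness of the method, trace it to non-rectangular supports and to noise, and leave learning rates open.

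We show that, under suitable nondegeneracy, the only obstruction is the one already known from additive models, namely concurvity. The paper makes three contributions:

- **Stability on supports of any shape.** Under a joint density, the error of every factor is at most a constant times the prediction error, outside a set of small probability. This holds for the output of any algorithm, including the piecewise-constant fits of TSL (Theorem 5.1).
- **Stability on thin supports.** For almost every target, the same bound holds under pairwise densities alone, provided the fits come from a compact class. This restriction cannot be dropped.
- **Learning and extrapolation.** The number of products is recovered. The factors and the off-support predictions are learned at the rate $n^{-s/(2s+1)}$ of univariate regression (Theorems 5.2 and 6.1).

## 2 Related Work

### 2.1 Uniqueness of Tensor Decompositions

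The classical uniqueness theorems (Harshman, 1970; Kruskal, 1977) and their robust version (Bhaskara et al., 2014) require the whole array. Cruickshank et al. (2023) study generic uniqueness for partially observed finite arrays. Under a joint density we apply Jennrich's eigenvector method (Harshman, 1970; Leurgans et al., 1993) on small grids inside the support. A surface typically contains no such grid, so that case needs a different argument.

### 2.2 Additive Models and Extrapolation

For additive models, component errors are controlled by prediction error under conditions on the design (Stone, 1985; Mammen et al., 1999). The obstruction is called concurvity (Buja et al., 1989). Closedness of additive sum spaces is studied by Rüschendorf and Thomsen (1998). Dong and Ma (2023) prove that additive models extrapolate when the marginals overlap. Simchowitz et al. (2023) treat bilinear models, and Šola et al. (2026) identify ridge interactions from axis-aligned data by exploiting pre-additive noise.

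### 2.3 Separation Learning

Regression with sums of products goes back to Beylkin et al. (2009). Suzuki et al. (2016) obtain optimal rates for alternating minimization with independent inputs. Kuskova et al. (2026) prove population identifiability for a gated sum-of-products model under support conditions, and show that it can fail when two features are proportional. Our results are quantitative, allow any number of products, and cover dependent and singular designs.

### 2.4 Functional Equations

In web geometry, the solutions of $\sum_j a_j(\varphi_j(u,v))=0$ form a finite-dimensional space (see Pirio, 2002). Christ (2022) studies approximate solutions of three-term equations with variable coefficients. Our main tool for thin supports is a nonlinear analogue of this finiteness that needs no smooth structure. We combine it with the substitution method from algebraic complexity (Bürgisser et al., 1997) and with genericity in the spirit of Hunt et al. (1992).

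## 3 Limitations of Accuracy as Evidence

An accurate model can have wrong factors in several ways. The following examples explain our assumptions.

**Concurvity.** A design has *concurvity* if $\sum_j a_j(X_j)=0$ almost surely for measurable $a_j$ that are not all almost surely constant. Adding the $a_j$ to the log-factors of one product then changes no prediction. There is no concurvity if the features are pairwise independent (Lemma A.2). Nor is there any if their law is equivalent to Lebesgue measure on a connected open set, since Fubini's theorem makes each $a_j$ constant on every box in that set.

**Two features.** For $p=2$ and every $t$,
$$g_{11}g_{12}+g_{21}g_{22}=(g_{11}+tg_{21})g_{12}+g_{21}(g_{22}-tg_{12}).$$
Positivity is preserved when $t$ is small and the log-factors are bounded.

**Factors that meet.** Let $X$ be uniform on the tube $\{\mathbf x\in(0,1)^p:\max_{j,k}|x_j-x_k|<1/5\}$. Suppose $s_1=s_2$ and $g_{1j}=g_{2j}$ on $[2/5,3/5]$ for every $j$. Exchanging $g_{1j}$ and $g_{2j}$ on $(3/5,1]$, for all $j$, preserves $m$ on the tube. Linear independence of the factors on $[0,1]$ is therefore not enough.

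**One product too many.** Suppose that $X_1\in A$ and $X_2\in B$ never occur together. Then
$$\tfrac12\sum_{\pm}G_1\bigl(1\pm\tfrac12\mathbf 1_A(x_1)\bigr)\bigl(1\pm\tfrac12\mathbf 1_B(x_2)\bigr)$$
equals $G_1$ on the data and $\frac54G_1$ on $A\times B$.

**Supports made of curves.** Let $X=(U,U+\theta B_1,U+\theta B_2)\bmod 1$, where $U$ is uniform, $\theta$ is irrational and $B_1,B_2$ are independent fair bits. Ergodicity of the rotation rules out concurvity. Each value of $X_1$ is shared by only four points. For $r\ge5$ there is thus a measurable unit vector $b(X_1)$ with $\sum_\ell b_\ell G_\ell=0$, and $m=\sum_\ell(1+tb_\ell)G_\ell$ for all $|t|<1$.

**Rough fits on thin supports.** Write $X_j=\sum_{n\ge2}D_{jn}/n!$ with digits $0\le D_{jn}<n$. Take $X_1,\dots,X_{p-1}$ independent and uniform. Set $D_{pn}=f_n-\sum_{j<p}D_{jn}\bmod n$, where $f_n$ is an integer function of the earlier digits. Any $p-1$ features are then independent.

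By separability, the $f_n$ can be chosen so that every $[-1,1]$-valued function of $X$ is an $L^2$ limit point of
$$\cos(2\pi f_n/n)=\cos\Bigl(2\pi\sum_jD_{jn}/n\Bigr).$$
Expanding the right side, and writing each sine or cosine $v$ as $(v+2)-2$, gives a model (1) with $2^{2p-1}$ products and bounded piecewise-constant log-factors. Multiples of these models approximate every bounded target on the support. Under independent features they converge weakly to zero.

## 4 Setting

Let $p\ge3$. Write $P$ for the law of $X$, $P_j$ and $P_{jk}$ for its marginals, $\Pi=P_1\otimes\dots\otimes P_p$, and $\|\cdot\|$ for the $L^2(P)$ norm. The target $m$ has the form (1), and $\mathbf G=(G_1,\dots,G_r)^\top$.

### 4.1 Fits and Alignment

A *fit* $\tilde m=\sum_{i\le q}H_i$ is a model of the form (1) with $q\le r$ products and measurable log-factors $\eta_{ij}$. When $q=r$, we remove the two trivial ambiguities. We label the products so as to minimize $\sum_\ell\mathbb E\min(1,|H_\ell-G_\ell|)$. We then move constants between the factors of each product so that the *factor errors*
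$$\Delta_{\ell j}=\eta_{\ell j}-\xi_{\ell j}$$
have median zero under $P_j$ for $j\ge2$.

### 4.2 Two Regimes

**Regime J (joint density).** We assume $P\ll\Pi$. For $j=1,2,3$, no nontrivial linear combination of $g_{1j},\dots,g_{rj}$ vanishes on a set of positive $P_j$-measure. Every fit is *admissible*.

Any design with a Lebesgue density satisfies $P\ll\Pi$. For such designs, the condition on the factors holds whenever they are real analytic and linearly independent.

**Regime S (possibly singular design).** We assume only

$$P_{jk}\ll P_j\otimes P_k\qquad\text{for all }j\ne k. \tag{2}$$

The target is generic, as defined below. A fit is *admissible* if its log-factors lie in a fixed family that is relatively compact for convergence in probability. Examples are Sobolev balls, and classes with bounded supremum and total variation.

Condition (2) allows discrete features. It also allows the surface $X_j=U+jV\bmod1$, $j\le p$, with $U,V$ independent and uniform. These features are pairwise independent and so have no concurvity.

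### 4.3 Generic Targets

A *random series* on feature $j$ is a function $\xi=\phi_0+\sum_{k\ge1}\theta_k\phi_k$ with the following properties. The $\theta_k$ are independent and have Lebesgue densities. The span of $\phi_1,\phi_2,\dots$ is dense for convergence in $P_j$-probability, and the series almost surely converges in that sense.

The target is *generic* if each product $\ell$ has a set $J_\ell$ of three features with atomless marginals such that all the $\xi_{\ell j}$ with $j\in J_\ell$ are independent random series. The other factors and the signs are arbitrary and fixed. Since $\phi_0$ is arbitrary, a perturbation that is as small and as smooth as desired makes a model generic. Statements in Regime S hold with probability one over the series.

## 5 Stability of the Factors

**Theorem 5.1 (Accuracy implies interpretability).** *Assume Regime J or Regime S, and no concurvity. For every $\beta>0$ there are $C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Every admissible fit with $\|\tilde m-m\|\le\varepsilon$ has exactly $r$ products, with the correct signs, and*

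$$P\Bigl(\max_{\ell,j}|\Delta_{\ell j}(X_j)|>C\varepsilon\Bigr)\le\beta. \tag{3}$$

Under concurvity, even an exact fit can have wrong factors. Within either regime, stable recovery therefore holds exactly when additive models are identifiable.

The proof is in Appendices A–D, and Regime S is the harder case. There we show that the nondegenerate measurable solutions of a $C^1$ functional equation lie in countably many finite-dimensional families, which a random series avoids. Applying this to three features in turn shows that a generic product occurs in every shortest representation of the target. A compactness argument then turns uniqueness into the linear bound (3).

Uniform assumptions remove the exceptional set. *Condition U* states that the log-factors of the target and the fits are bounded by a common constant, and that for some $M,c>0$,

$$P_{jk}\le M\,P_j\otimes P_k\quad(j\ne k),\qquad \mathbb E[\mathbf G\mathbf G^\top\mid X_j]\succeq cI\quad(j\le p). \tag{4}$$

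In Regime J with bounded log-factors, (4) is automatic when $dP/d\Pi$ is bounded above (Appendix B). No lower bound on the density is needed.

**Theorem 5.2 (Extrapolation).** *Add Condition U to the assumptions of Theorem 5.1. There are $C,\varepsilon_0>0$ such that every admissible fit with $\|\tilde m-m\|\le\varepsilon_0$ satisfies*

$$\sum_{\ell,j}\|\Delta_{\ell j}\|\le C\|\tilde m-m\|. \tag{5}$$

*Moreover, for every law $P^*$ whose marginals satisfy $P_j^*\le\kappa P_j$,*

$$\|\tilde m-m\|_{L^2(P^*)}\le\sum_\ell\|H_\ell-G_\ell\|_{L^2(P^*)}\le C\sqrt\kappa\,\|\tilde m-m\|. \tag{6}$$

The law $P^*$ may be singular with respect to $P$. Taking $P^*=P_j\otimes P_{(-j)}$ and applying Jensen's inequality bounds the error of every one-feature partial dependence function, for each product and for their sum.

The log-backbones and tilts of TSL are linear in the log-factors, so they inherit (5) once the products are paired into stages. The average of any number of accurate, aligned log-factors also obeys (5), with the largest prediction error on the right. Accurate bagged fits can thus be averaged without a similarity filter.

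## 6 Learning Rates

Suppose that $X\in[0,1]^p$, that $Y$ is bounded, and that $\mathbb E[Y\mid X]=m(X)$. Let all $\xi_{\ell j}$ lie in a closed ball $\mathcal B$ of the Sobolev space $H^s[0,1]$, for an integer $s\ge1$. Let $R_n$ be the empirical squared loss on $n$ independent observations, and put $\varepsilon_n=n^{-s/(2s+1)}$.

Fix an upper bound $\bar r\ge r$. For each $q\le\bar r$, compute a model with $q$ products and log-factors in $\mathcal B$, in one of two ways:

- **Least squares.** Minimize $R_n$ globally.
- **Search and descend.** Minimize $R_n$ over a sup-norm net with at most $n$ elements and mesh tending to zero. From the minimizer, take Frank–Wolfe steps in the log-factors until the Frank–Wolfe gap is at most $1/n$ (Appendix E).

Let $\hat m$ be the model with the smallest $q$ among those whose empirical risk is within $1/\log n$ of the best.

**Theorem 6.1.** *Assume the hypotheses of Theorem 5.1.*

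1. *With least squares, $\hat m$ has $r$ products with probability tending to one. Let $X^*$ be independent of the sample, with each $X_j^*$ absolutely continuous with respect to $P_j$. Then*
$$\Delta_{\ell j}(X_j^*)=O_P(\varepsilon_n),\qquad \hat m(X^*)-m(X^*)=O_P(\varepsilon_n).$$
2. *Under Condition U, the same holds with search and descend, and the left sides of (5) and (6) are $O_P(\varepsilon_n)$. This estimator uses a number of arithmetic operations polynomial in $n$.*

The rate $\varepsilon_n$ is the minimax rate of univariate regression (Stone, 1982), which is the problem that remains when all factors but one are known. The exponent does not depend on $p$, on $r$, or on the dimension of the support.

## 7 Discussion

*Limitations.* The constants come from compactness arguments. They depend on the target and the design and are not explicit. The theorems assume that the target has the form (1), although the triangle inequality extends Section 5 to regression functions close to such a target. Theorem 5.1 applies to any accurate TSL output with at most $r$ products. It does not show that greedy stagewise fitting produces one, and Theorem 6.1 fits the products jointly.

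*Future work.* Explicit constants would allow $p$ to grow with $n$. It would also be useful to know whether the initial search in Theorem 6.1 can be replaced by a stagewise fit.

## 8 Conclusion

For nondegenerate separable models in at least three features, a fit that is accurate and uses no superfluous products has accurate factors. It also extrapolates to unseen combinations of feature values. Neither a rectangular support nor a full-dimensional one is required.

## A Compactness under Pairwise Densities

We assume (2) throughout; it holds in both regimes. An *event* always has positive probability, and identities on an event hold almost surely. *Shrinking* means passing to a sub-event. We use two facts from Kechris (1995): analytic sets are universally measurable, and Borel relations admit universally measurable selections (the Jankov–von Neumann theorem).

A random vector $W=W(X)$ is *free over $X_j$ on $E$* if, for every measurable $a$,
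$$P\bigl(E\cap\{a(X_j)\ne0,\ \langle a(X_j),W\rangle=0\}\bigr)=0 .$$
A scalar is free exactly when it does not vanish. Freeness passes to sub-events and sub-vectors. It is unchanged when entries are multiplied by nonvanishing functions of $X_j$. The definition also gives the following rule.

**Exchange rule.** If $W$ is free over $X_j$ and $(V,W)$ is not, where $V$ is scalar, then after shrinking $V=\langle b(X_j),W\rangle$ for some $b$.

**Lemma A.1.** *Let $\omega(c)=\sup_aP(E\cap\{|\langle a(X_j),W\rangle|<c\})$, the supremum being over measurable unit vectors $a$. Then $W$ is free over $X_j$ on $E$ if and only if $\omega(c)\to0$ as $c\downarrow0$.*

*Proof.* Sufficiency is clear. For necessity, put
$$q_c(x,a)=P\bigl(E\cap\{|\langle a,W\rangle|\le c\}\mid X_j=x\bigr).$$
This is upper semicontinuous in $a$ and decreases to $q_0$ as $c\downarrow0$. By compactness of the sphere, $\max_aq_c\downarrow\max_aq_0$. Freeness and measurable selection give $\max_aq_0=0$ for almost every $x$. Dominated convergence finishes the proof. ∎

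**Lemma A.2.** *Pairwise independent real random variables $Z_1,\dots,Z_p$ with sum zero are constant.*

*Proof.* Choose $t>0$ with $\sum_k\Pr(|Z_k|>t)<1$. If $|Z_j|>pt$, then some other $|Z_k|$ exceeds $t$. Hence
$$\Pr(|Z_j|>pt)\le\Pr(|Z_j|>pt)\sum_k\Pr(|Z_k|>t),$$
so each $Z_j$ is bounded. The variances then sum to zero. ∎

**Lemma A.3.** *Every event $E$ is, up to a null set, an increasing union of events $E_k$ (for large $k$) such that $Q=P(\cdot\mid E_k)$ satisfies $Q_{ij}\le k^3Q_i\otimes Q_j$ for $i\ne j$.*

*Proof.* Let $E^0$ be the part of $E$ where all the densities in (2) are at most $k$. Define
$$A_j^t=\{P(E^t\mid X_j)\ge1/k\},\qquad E^{t+1}=E^t\cap\bigcap_jA_j^t,\qquad E_k=\bigcap_tE^t .$$
These sets decrease in $t$ and increase in $k$. With $A_j^{-1}$ the whole space,
$$P(E^t\setminus E^{t+1})\le\frac1k\sum_jP(A_j^{t-1}\setminus A_j^t).$$
Summing over $t$ gives $P(E^0\setminus E_k)\le p/k$, so the $E_k$ exhaust $E$.

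On $A_j=\bigcap_tA_j^t\supseteq E_k$ we have $q_j:=P(E_k\mid X_j)\ge1/k$. The density of $Q_{ij}$ with respect to $P_i\otimes P_j$ is at most
$$k\mathbf 1_{A_i}\mathbf 1_{A_j}/P(E_k)\le k^3q_iq_j/P(E_k).$$
Since $dQ_j/dP_j=q_j/P(E_k)$, the claim follows. ∎

**Lemma A.4.** *Let $Q_{jk}\le MQ_j\otimes Q_k$ for $j\ne k$, and put $\delta=1/(2pM)$. Under $Q$, let $W_j$ be free over $X_j$ and let $W_j^n\to W_j$ in probability. Let $u_j^n=u_j^n(X_j)$ satisfy $Q(|u_j^n|>1)\le\delta$, and put $S_n=\sum_j\langle W_j^n,u_j^n\rangle$.*

1. *If $(S_n)$ is tight, then $(u^n)$ is tight.*
2. *If $S_n\to0$ in probability, then a subsequence of $(u^n)$ converges in probability.*

*Proof.* (1) Let $B=\{|u_j^n|>K\}$. For $k\ne j$ we have $Q(B\cap\{|u_k^n|>1\})\le M\delta\,Q(B)$. So on a part of $B$ carrying at least half its mass, $|u_k^n|\le1$ for all $k\ne j$. There the unit vector $a=u_j^n/|u_j^n|$ satisfies
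$$|\langle a,W_j\rangle|\le|W_j^n-W_j|+\frac1K\Bigl(|S_n|+\sum_k|W_k^n|\Bigr).$$
Therefore $\lim_{K\to\infty}\limsup_nQ(B)\le2\omega(c)$ for every $c>0$. Apply Lemma A.1.

(2) Along a subsequence, $(X,u^n)\to(X,U)$ in law. The law of $X$ is fixed, so approximation in $L^1(Q)$ gives
$$\mathbb E[b(X)f(u^n)]\to\mathbb E[b(X)f(U)]$$
for integrable $b$ and bounded continuous $f$. Convergence in law therefore holds jointly with any measurable function of $X$. In particular, $\sum_j\langle W_j,U_j\rangle=0$.

Also, $f(u_j^n)\to\mathbb E[f(U_j)\mid X]$ weakly in $L^2(Q)$. The conditional law of $U_j$ given $X$ thus depends only on $X_j$.

For $j\ne k$ and bounded $b$, there is a bounded $\tilde b$, independent of $n$, with
$$\mathbb E[b\,f(u_j^n)f'(u_k^n)]=\iint\tilde b(x_j,x_k)\,f(u_j^n(x_j))\,f'(u_k^n(x_k))\,dQ_j\,dQ_k .$$
Tensor products of weakly convergent sequences converge weakly in $L^2(Q_j\otimes Q_k)$. Passing to the limit shows that $U_j$ and $U_k$ are independent given $X$. By Lemma A.2, each $\langle W_j,U_j\rangle$ is constant given $X$.

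Represent the conditional law of $U_j$ as that of $\gamma(X_j,T)$, with $\gamma$ measurable and $T$ an independent uniform variable. By Fubini's theorem, for almost all $t,t'$,
$$\langle W_j,\gamma(X_j,t)-\gamma(X_j,t')\rangle=0\quad\text{almost surely}.$$
Freeness gives $\gamma(X_j,t)=\gamma(X_j,t')$. Thus $U_j=u_j(X_j)$ for some function $u_j$. Joint convergence in law now gives $u_j^n-u_j\to0$ in probability. ∎

Call $\alpha$ *additive* if $\alpha=\sum_ja_j(X_j)$ with measurable $a_j$. We consider two properties of a random vector $W$ in $\mathbb R^r$.

- **(F)** $W$ is free over every $X_j$ on the whole space.
- **(L)** If the $\alpha_\ell$ are additive and $\sum_\ell\alpha_\ell W_\ell=0$ on an event, then every $\alpha_\ell$ vanishes on that event.

**Lemma A.5.** *Assume no concurvity. Let $W$ satisfy (F) and (L), and let $W^n\to W$ in probability. If $\sum_j\langle W^n,v_j^n(X_j)\rangle$ is tight, then there are constant vectors $c_j^n$ with $\sum_jc_j^n=0$ such that each sequence $v_j^n-c_j^n$ is tight.*

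*Proof.* Apply Lemma A.3 to the whole space. Let $N_k$ be the space of tuples $(a_j(X_j))_j$ on $E_k$ with $\sum_ja_j=0$, with the topology of convergence in probability. By Lemma A.4(2) with $W_j=1$, this topological vector space is locally compact. It is therefore finite-dimensional.

For fixed $k$, the restrictions of $N_{k'}$ to $E_k$ decrease in $k'$, so they stabilize at a space $N_k^\infty$. Restriction maps $N_{k+1}^\infty$ onto $N_k^\infty$. Each element of $N_k^\infty$ thus extends to a relation on the whole space, and so consists of constants.

Given $\beta>0$, choose $k$ with $P(E_k)>1-\beta/2$. Choose $k'$ so that all elements of $N_{k'}$ are constant on $E_k$. Put $Q=P(\cdot\mid E_{k'})$ and $N=N_{k'}^r$, and take $\delta$ from Lemma A.4. Define
$$\varrho(u)=\min\{t\ge0:Q(\max_j|u_j|>t)\le\delta\},\qquad t_n=\inf_{a\in N}\varrho(v^n-a).$$

We claim that $(t_n)$ is bounded. Otherwise $t_n\to\infty$ along a subsequence. Choose $a^n\in N$ such that $u^n=(v^n-a^n)/(2t_n)$ has $\varrho(u^n)\le1$. Since $\sum_ja_j^n=0$, we have $\sum_j\langle W^n,u_j^n\rangle\to0$ in $Q$-probability. By Lemma A.4(2), a further subsequence converges to some $u$, and (L) gives $u\in N$. But then
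$$t_n\le\varrho(v^n-a^n-2t_nu)=2t_n\varrho(u^n-u)=o(t_n),$$
which is impossible.

So we can choose $a^n\in N$ with $\varrho(v^n-a^n)$ bounded. By Lemma A.4(1), $v^n-a^n$ is tight under $Q$. On $E_k$, the tuple $a^n$ equals a constant tuple $c^{n,\beta}$ with zero sum. Hence, for some $K$ and all $n$,
$$P\bigl(\max_j|v_j^n-c_j^{n,\beta}|>K\bigr)\le\beta .$$
For each $\beta\le1/3$, this forces $c^{n,\beta}-c^{n,1/3}$ to be bounded in $n$. Take $c^n=c^{n,1/3}$. ∎

## B Proofs of Theorems 5.1 and 5.2

Appendices C and D show that, in each regime, $\mathbf G$ satisfies (F) and (L). They also show the following when there is no concurvity.

- **(C)** If admissible fits $m_n$ converge to $m$ in probability, then along a subsequence they have $r$ products and, after relabeling, $H_\ell^n\to G_\ell$ in probability.

*Proof of Theorem 5.1.* Suppose the claim fails for some $\beta$. Then there are admissible fits $m_n$ and numbers $0<e_n\le1/n$ with $\|m_n-m\|\le e_n$ that violate the conclusion with $C=n$ and $\varepsilon=e_n$.

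Pass to the subsequence given by (C). The labeling of Section 4.1 has $H_\ell^n\to G_\ell$. So the signs are eventually correct, and $\alpha_\ell^n=\sum_j\Delta_{\ell j}^n\to0$ in probability. Put
$$W_\ell^n=G_\ell\int_0^1e^{t\alpha_\ell^n}\,dt,\qquad \Delta_j^n=(\Delta_{\ell j}^n)_\ell .$$
Then $W^n\to\mathbf G$ in probability, and
$$m_n-m=\sum_j\langle W^n,\Delta_j^n\rangle .$$
Lemma A.5 gives constants $c_j^n$ with zero sum such that $\Delta_j^n/e_n-c_j^n$ is tight. The median normalization bounds $c_j^n$ for $j\ge2$, and hence for $j=1$. So $\Delta^n/e_n$ is tight, a contradiction. ∎

*Proof of Theorem 5.2.* Below, $C_1,C_2,C_3$ depend only on $p$, $r$ and the constants in Condition U. The errors $\Delta_{\ell j}$ are uniformly bounded. With $v_j=(e^{\Delta_{\ell j}}-1)_\ell$,
$$|\tilde m-m-\langle v_j,\mathbf G\rangle|\le C_1\sum_{k\ne j}|\Delta_k| .$$
By (4), $c|v_j|\le|\mathbb E[\mathbf G\langle v_j,\mathbf G\rangle\mid X_j]|$, and $\mathbb E[|\Delta_k|\mid X_j]\le M\,\mathbb E|\Delta_k|$ for $k\ne j$. Therefore
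$$|\Delta_j|\le C_2\Bigl(\mathbb E\bigl[|\tilde m-m|\mid X_j\bigr]+\sum_k\mathbb E|\Delta_k|\Bigr).$$
Let $\|\tilde m-m\|\le\varepsilon\le\varepsilon_0(\beta)$. By (3) and Cauchy–Schwarz, $\mathbb E|\Delta_k|\le C_\beta\varepsilon+\sqrt\beta\,\|\Delta_k\|$. Hence
$$\sum_j\|\Delta_j\|\le C_3\Bigl((1+C_\beta)\varepsilon+\sqrt\beta\sum_j\|\Delta_j\|\Bigr).$$
Choosing $\beta$ with $C_3\sqrt\beta\le1/2$ proves (5). For (6), note that $|H_\ell-G_\ell|$ is at most a constant times $\sum_j|\Delta_{\ell j}(x_j)|$, and use the bounds on the marginals of $P^*$. ∎

*Verification of (4) in Regime J when $P\le M\Pi$.* The first part is immediate. For a unit vector $a$, the function $\sum_\ell a_\ell\prod_{k\ne j}g_{\ell k}$ is nonzero $\Pi$-almost everywhere. This follows from Fubini's theorem in a coordinate in $\{1,2\}\setminus\{j\}$. By compactness of the sphere, there is $c'>0$ such that, for every $a$, its modulus is below $c'$ with $\Pi$-probability at most $1/(2M)$. Under $P(\cdot\mid X_j)$ this probability is at most $1/2$. The $g_{\ell j}$ are bounded below, so the second part follows.

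## C Regime J

**Property (F).** Given $j$, fix all coordinates except one in $\{1,2\}\setminus\{j\}$. Then apply the assumption on the factors and Fubini's theorem.

**Random grids.** Draw independently $r$ values from each of $P_1$ and $P_2$, two from $P_3$, and one from every other $P_j$. Their Cartesian product is a *grid*. Its *base point* consists of the first values drawn.

By Jensen's inequality, applied one coordinate at a time, the grid lies in a set $E$ with probability at least $\Pi(E)^{2r^2}$. Call it *observed* if it lies in $\{dP/d\Pi>0\}$. It follows that the base point of an observed grid has a law equivalent to $P$.

On a grid, $m$ is an array with two $r\times r$ slices $T_k=AD_kB^\top$, $k=1,2$. Here $A$ and $B$ hold the values of the factors in coordinates 1 and 2, and the $D_k$ are diagonal and invertible. Each row of $A$ or $B$ avoids any fixed hyperplane almost surely, so $A$ and $B$ are invertible. Likewise, for $j\le3$ and independent draws $z,z'$ from $P_j$, the ratios $g_{\ell j}(z')/g_{\ell j}(z)$ are almost surely distinct over $\ell$.

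Hence $T_2T_1^{-1}=AD_2D_1^{-1}A^{-1}$ has simple eigenvalues. If $K_\ell$ are its spectral projections, then $G_\ell$ has slices $K_\ell T_1$ and $K_\ell T_2$.

Now take a sum of at most $r$ products whose array is close to that of $m$. Its first slice is invertible, so it has $r$ products and invertible factor matrices. The same formula therefore recovers its products. Simple spectral projections depend smoothly on the matrix, which gives:

> $(\ast)$ On almost every grid, a fit sufficiently close to $m$ has $r$ products. After relabeling, they differ from the $G_\ell$ by at most a grid-dependent constant times $\max|\tilde m-m|$, the maximum being over the grid.

**Property (L).** Suppose that, on an event $E$, we have $\sum_\ell\alpha_\ell G_\ell=0$ and some $\alpha_\ell\ne0$. The fit $\sum_\ell G_\ell e^{t\alpha_\ell}$ equals $m+O(t^2)$ on any grid in $E$. By (F), the values $G_\ell$ are almost surely distinct, so no relabeling occurs in $(\ast)$ for small $t$. Thus $e^{t\alpha_\ell}-1=O(t^2)$, and every $\alpha_\ell$ vanishes on the grid. This is a contradiction, because grids lie in $E$ with positive probability.

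**Property (C).** We may assume $r\ge2$, and that $m_n\to m$ almost surely. By $(\ast)$, the fits eventually have $r$ products. Let $\sigma_n(\mathbf x)$ be a permutation that best matches their values to $\mathbf G(\mathbf x)$. Applying $(\ast)$ to observed grids gives $H^n_{\sigma_n(X)(\ell)}(X)\to G_\ell(X)$ almost surely. It remains to show that $\sigma_n(X)$ is asymptotically constant.

Fix $j\in\{1,2\}$, and let $X'$ be a conditionally independent copy of $X$ given $X_j$. The $2p-1$ distinct coordinates of $(X,X')$ have a density with respect to the product of their marginals. By the Jensen bound above, their law is equivalent to that of the base points of two observed grids that share their $j$th coordinates.

Let $z,z'$ be two of the shared values. On both grids, $(\ast)$ matches the ratios $e^{\eta_{ij}^n(z')-\eta_{ij}^n(z)}$ to the distinct numbers $g_{\ell j}(z')/g_{\ell j}(z)$. The two relabelings therefore eventually agree, and $\Pr(\sigma_n(X)\ne\sigma_n(X'))\to0$.

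Fix a permutation $\pi$ and let $B_n=\{\sigma_n=\pi\}$. For $j=1,2$,
$$\|\mathbf 1_{B_n}-P(B_n\mid X_j)\|^2=\Pr(X\in B_n,\ X'\notin B_n)\to0 .$$
So $\|P(B_n\mid X_1)-P(B_n\mid X_2)\|\le e_n$ for some positive $e_n\to0$. Divide by $e_n$ and apply Lemma A.5 with $W^n=W=1$. This shows that $\mathbf 1_{B_n}$ is within $o_P(1)$ of a constant. Hence $P(B_n)(1-P(B_n))\to0$ for every $\pi$, which proves (C). ∎

## D Regime S

### D.1 Random Series Do Not Solve Regular Equations

In this subsection, $X$ is any vector satisfying (2). Let $\Phi$ be a real $C^1$ function and $\zeta$ a given measurable vector function. Consider the equation

$$\Phi\bigl(\zeta(X),h_1(X_1),\dots,h_p(X_p)\bigr)=0\quad\text{on }E. \tag{7}$$

The unknowns are the event $E$ and the measurable functions $h_j:\mathbb R\to\mathbb R^{d_j}$, where $d_j=0$ is allowed. A solution is *regular* if, for every $j$, the gradient $W_j$ of $\Phi$ in the argument $h_j$ is free over $X_j$ on $E$.

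**Proposition D.1.** *Let $P_i$ be atomless and let $\xi$ be a random series on feature $i$. Let $\zeta$ be fixed, or random and independent of $\xi$. Almost surely, no regular solution of (7) has $\xi$ as a coordinate of $h_i$.*

*Proof.* Metrize functions by convergence in probability, and sets by $P(E\triangle E')$. These spaces are Polish. The quantity $\omega(c)$ of Lemma A.1 is lower semicontinuous in $(W,E)$, so the regular triples $(\zeta,h,E)$ form a Borel set. Its projections are analytic, and Fubini's theorem lets us fix $\zeta$. By the Lindelöf property, it suffices to treat some neighborhood of each regular solution $(h^0,E^0)$.

By Lemma A.3, choose a conditional law $Q$ on a sub-event of $E^0$ to which Lemma A.4 applies. Its constant satisfies $\delta\le1/4$. Define
$$B(h,t)=\{h':Q(\max_j|h'_j-h_j|>t)\le\delta\}.$$
Let $\mathcal U_n$ be the set of $h$ such that some regular solution $(h,E)$ is within distance $1/n$ of $(h^0,E^0)$.

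*Step 1: finite dimension.* We claim the following for all large $n$. For every $h\in\mathcal U_n$ and $t>0$, the set $\mathcal U_n\cap B(h,t)$ is covered by at most $n$ balls $B(h',t/2)$ with $h'\in\mathcal U_n$.

Suppose not. For infinitely many $n$, we can then choose $h^n\in\mathcal U_n$, $t_n>0$ and $h^{n,1},\dots,h^{n,n}\in\mathcal U_n\cap B(h^n,t_n)$, each outside the $t_n/2$-balls around its predecessors. Put $u^{n,a}=(h^{n,a}-h^n)/t_n$. Subtracting the equations for $h^{n,a}$ and $h^n$ gives
$$\sum_j\langle W_j^{n,a},u_j^{n,a}\rangle=0$$
with $Q$-probability tending to one. Here $W_j^{n,a}$ is the gradient averaged along the segment from $h^n$ to $h^{n,a}$. It converges in probability to the gradient at $h^0$, which is free.

By Lemma A.4(2), the whole family $\{u^{n,a}\}$ is relatively compact for convergence in $Q$-probability. But it contains arbitrarily large subsets whose members pairwise differ by more than $1/2$ with probability above $\delta$. This contradicts total boundedness and proves the claim.

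Fix such an $n$, large enough that $\mathcal U_n\subseteq B(h^0,1)$. By iteration, $\mathcal U_n$ is covered by $n^k$ balls of radius $2^{-k}$, for every $k$.

*Step 2: probability zero.* Let $\mathcal N$ be the set of functions that occur as a given coordinate of $h_i$ for $h\in\mathcal U_n$. Choose $D$ with $2^D>n$.

Since $Q_i$ is atomless, a nonzero polynomial is nonzero $Q_i$-almost everywhere. By compactness of the sphere, there is $c>0$ with $Q(|\sum_{a\le D}t_aX_i^{a-1}|>2c|t|)\ge0.9$ for all $t\ne0$. Approximating the monomials in probability, we obtain $v_1,\dots,v_D$ in the span of some $\phi_1,\dots,\phi_K$ with
$$Q\Bigl(\Bigl|\sum_at_av_a(X_i)\Bigr|>c|t|\Bigr)>\tfrac12\ge2\delta\qquad(t\ne0).$$

Fix any function $f$. If $f+\sum_at_av_a$ and $f+\sum_at'_av_a$ come from the same ball of radius $2^{-k}$, then $c|t-t'|\le2^{1-k}$. The set $\{t:f+\sum_at_av_a\in\mathcal N\}$ therefore has Lebesgue measure $O(n^k2^{-kD})$ for every $k$, and is null.

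Condition on $(\theta_k)_{k>K}$. By Fubini's theorem, the set of $(\theta_1,\dots,\theta_K)$ for which $\xi\in\mathcal N$ is Lebesgue-null. This vector has a density, so $\xi\notin\mathcal N$ almost surely. ∎

Only countably many equations occur below. We discard all their exceptional sets at once.

### D.2 A Generic Product Occurs in Every Shortest Representation

Here a *product* may have arbitrary measurable real factors. Let $\operatorname{rk}(Z)$ be the least number of products whose sum equals $Z$ on some event.

Suppose that $Z=\sum_iH_i$ on $E$, and that no shorter sum represents $Z$ on a sub-event. Then $\mathbf H=(H_i)_i$ is free over every $X_j$ on $E$. Otherwise, after shrinking, one term would equal $\sum_tb_t(X_j)H_t$ over the other terms, and it could be absorbed into their $j$th factors.

We also use substitution. If $Z+V=\sum_tH_t$ and $V=\sum_tc_t(X_j)H_t$ with $c_i\ne0$, then

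$$Z+(1-1/c_i)V=\sum_{t\ne i}(1-c_t/c_i)H_t, \tag{8}$$

and the right side has one product fewer.

**Proposition D.2.** *Let $G=\pm\prod_je^{\xi_j}$. Suppose that, on a set $J$ of three atomless features, the $\xi_j$ are independent random series, and that the other $\xi_j$ are fixed. Let the function $Z$ be independent of these series, with $\rho=\operatorname{rk}(Z)<\infty$. Almost surely, $\operatorname{rk}(Z+G)=\rho+1$. If there is no concurvity, every almost sure representation $Z+G=\sum_{i=1}^{\rho+1}H_i$ has $H_i=G$ for some $i$.*

*Proof.* In each equation below, the factors $h_{ij}$ of the $H_i$ are among the unknowns. The derivative in $h_{ij}$ is $\pm H_i/h_{ij}$. A solution is therefore regular if, for each feature, the terms that contain an unknown of that feature are free over it.

*Step 1. For $j\ne k$, on an event where $bc\ne0$, the function $Z+b(X_j)c(X_k)G$ needs at least $\rho$ products.*

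Otherwise $Z=\sum_iH_i-bcG$ is a shortest representation, so its terms are free over every feature. Choose $u\in J\setminus\{j,k\}$ and add $b$, $c$ and $\xi_u$ to the unknowns. This gives a regular solution, contrary to Proposition D.1.

*Step 2. On an event where $b\ne0$, the function $Z+b(X_j)G$ needs at least $\rho+1$ products.*

Otherwise, by Step 1, it has a representation by exactly $\rho$ products that cannot be shortened. Then $\mathbf H$ is free over every feature. Choose $k\in J\setminus\{j\}$ and add $b$ and $\xi_k$ to the unknowns. The solution is not regular. By the exchange rule, after shrinking, $bG=\sum_tc_tH_t$, where the $c_t$ are all functions of $X_j$ or all functions of $X_k$.

Shrink so that some $c_i$ is nonzero, and so that $1-1/c_i$ vanishes either everywhere or nowhere. By (8), $Z+(1-1/c_i)bG$ is a sum of $\rho-1$ products. This contradicts either the definition of $\rho$ or Step 1. Taking $b=1$ gives $\operatorname{rk}(Z+G)=\rho+1$.

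*Step 3. If $Z+G=\sum_{i\le\rho+1}H_i$, then at almost every point some $H_i$ equals $G$.*

Start from any event. The vector $\mathbf H$ is free over every feature. Add $\xi_j$ to the unknowns, for some $j\in J$. As before, after shrinking, $G=\sum_{i\in I}c_i(X_j)H_i$ with all $c_i\ne0$. By (8) and Step 2, each $c_i$ equals 1. Then $Z=\sum_{i\notin I}H_i$, which forces $|I|=1$. The starting event was arbitrary, so the claim follows.

*Step 4. For $j\in J$, the set $\{H_i=G\}$ is almost surely determined by $X_j$.*

Let $X'$ be a conditionally independent copy of $X$ given $X_j$. The $2p-1$ distinct coordinates of $(X,X')$ satisfy (2). Indeed, for $k,l\ne j$, the law of $(X_k,X'_l)$ is a mixture of product laws that are absolutely continuous with respect to $P_k\otimes P_l$.

Suppose the claim fails. By Step 3, for some $i'\ne i$ there is an event on which $H_i(X)=G(X)$ and $H_{i'}(X')=G(X')$. The first identity gives $h_{ij}(X_j)=e^{\xi_j(X_j)}\prod_{k\ne j}a_k(X_k)$ with nonzero $a_k$. Inserting this into the second gives
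$$Z(X')=e^{\xi_j(X_j)}\prod_{k\ne j}a_k(X_k)\,h_{ik}(X'_k)+\sum_{t\ne i,i'}H_t(X').$$
Take $\xi_j$, the $a_k$ and the factors $h$ appearing here as unknowns. The terms on the right equal $H_t(X')$ for $t\ne i'$. They form a shortest representation of $Z(X')$, so they are free over every coordinate of $X'$. Each $X_k$ with $k\ne j$ carries a single unknown, whose derivative is nonzero. The solution is regular, contrary to Proposition D.1.

The indicator of $\{H_i=G\}$ is thus a function of each of two different features. Without concurvity it is constant, and Step 3 completes the proof. ∎

### D.3 Verification of (F), (C) and (L)

**Property (F).** By induction with Proposition D.2, $\operatorname{rk}(\sum_{\ell\in S}G_\ell)=|S|$ for every $S$. So (1) is a shortest representation, and $\mathbf G$ is free.

**Property (C).** By compactness, a subsequence has a fixed number of products, fixed signs and convergent log-factors. The limit represents $m$, so it has $r$ products. Proposition D.2 with $Z=m-G_\ell$ shows that each $G_\ell$ is one of them. The $G_\ell$ are distinct by (F), so this gives the relabeling.

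**Property (L).** Let $\alpha_\ell=\sum_ja_{\ell j}(X_j)$ and suppose $\sum_\ell\alpha_\ell G_\ell=0$ on an event. The same then holds on every sub-event, so it suffices to show that all $\alpha_\ell$ vanish after shrinking.

Fix $\ell$ and $i\in J_\ell$. Take all the $a_{kj}$ and $\xi_{\ell i}$ as unknowns. The gradients are $(\alpha_\ell G_\ell,\mathbf G)$ for feature $i$, and $\mathbf G$ for the other features. By Proposition D.1 and the exchange rule, after shrinking,

$$\alpha_\ell G_\ell=\sum_kb_k(X_i)G_k. \tag{9}$$

Suppose that $b_k\ne0$ on a sub-event for some $k\ne\ell$, and choose $t\in J_k\setminus\{i\}$. In (9), absorb $a_{\ell i}$ into $b_\ell$. Take as unknowns the vector $b$, the $a_{\ell j}$ with $j\ne i$, and $\xi_{kt}$. Up to signs, the gradients are $\mathbf G$ for feature $i$, $(b_kG_k,G_\ell)$ for feature $t$, and $G_\ell$ otherwise. The solution is not regular, so after shrinking
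$$b_k(X_i)G_k=c(X_t)G_\ell .$$
Now choose $u\in J_k\setminus\{i,t\}$. With unknowns $b_k$, $c$ and $\xi_{ku}$, this last identity is a regular solution, which is a contradiction.

Hence $\alpha_\ell=b(X_i)$ for a scalar function $b$. Repeating the argument for another $i'\in J_\ell$ gives, after shrinking, $\alpha_\ell=b(X_i)=b'(X_{i'})$. Under $P_i\otimes P_{i'}$, such an equality almost surely occurs only at one of the countably many atoms of $b'(X_{i'})$. By (2), the same is true under $P$. A further shrinking therefore makes $\alpha_\ell$ constant. Once this is done for every $\ell$, (F) shows that all the constants vanish. ∎

## E Proof of Theorem 6.1

**Uniform risk bound.** Let $\mathcal F$ consist of the functions
$$\sum_{i\le q}s_i\,e^{\sum_j\eta_{ij}}\Bigl(1+\sum_j(\eta'_{ij}-\eta_{ij})\Bigr),\qquad q\le\bar r,\quad \eta_{ij},\eta'_{ij}\in\mathcal B .$$
It contains all the candidate models and their linearizations. It is uniformly bounded and, like $\mathcal B$, has sup-norm entropy $O(\tau^{-1/s})$ at scale $\tau$.

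For a uniformly bounded class of functions $\psi$ that has this entropy and contains zero, van de Geer (2000, Lemma 5.13) gives, uniformly in $\psi$,
$$|(\mathbb E_n-\mathbb E)\psi|=O_P(1)\max\bigl\{n^{-1/2}\|\psi\|_2^{1-1/(2s)},\ \varepsilon_n^2\bigr\}.$$
Apply this to $\psi=(Y-f)^2-(Y-m)^2$, whose $L^2$ norm is at most a constant times $\|f-m\|$. Young's inequality then yields, uniformly over $f\in\mathcal F$,

$$\tfrac12\|f-m\|^2-O_P(\varepsilon_n^2)\le R_n(f)-R_n(m)\le\tfrac32\|f-m\|^2+O_P(\varepsilon_n^2). \tag{10}$$

Let $\hat m_q$ be the model computed with $q$ products. We first show that $\|\hat m_r-m\|=O_P(\varepsilon_n)$. For least squares, this follows from (10) and $R_n(\hat m_r)\le R_n(m)$.

**The descent.** With the signs fixed, the Frank–Wolfe gap at $\eta\in\mathcal B^{qp}$ is
$$\gamma=\max_{\eta'\in\mathcal B^{qp}}\bigl(-\nabla R_n(\eta)[\eta'-\eta]\bigr).$$
The derivative is a linear combination of point evaluations. The maximizer is therefore explicit in terms of the reproducing kernel of $H^s$.

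Let $C_0$ bound the first two derivatives of $R_n$ along all segments in $\mathcal B^{qp}$. It can be chosen independently of $n$. Moving a fraction $\gamma/C_0$ toward the maximizer lowers $R_n$ by at least $\gamma^2/(2C_0)$, as in Lacoste-Julien (2016). So the descent stops after $O(n^2)$ steps, each of polynomial cost.

For $q=r$, the net and (10) give an initial risk of at most $R_n(m)+o_P(1)$. The descent only lowers it, so $\|\hat m_r-m\|=o_P(1)$. Theorem 5.2 therefore applies with probability tending to one.

Put $\alpha_\ell=\sum_j\Delta_{\ell j}$, so that $\|\alpha_\ell\|\le C\|\hat m_r-m\|$. These functions range over a sup-norm compact set. On such a set, convergence to zero in $L^2(P)$ implies convergence to zero in $L^\infty(P)$. Hence $\|\alpha_\ell\|_{L^\infty(P)}=o_P(1)$.

The linearization of $\hat m_r$ toward the true log-factors is $f=\sum_\ell H_\ell(1-\alpha_\ell)\in\mathcal F$. Since $m=\sum_\ell H_\ell e^{-\alpha_\ell}$,
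$$\|f-m\|\le C\sum_\ell\|\alpha_\ell^2\|=o_P(1)\,\|\hat m_r-m\| .$$
The stopping rule and convexity of the squared loss give $R_n(\hat m_r)\le R_n(f)+1/n$. Applying (10) to both sides,
$$\tfrac12\|\hat m_r-m\|^2\le o_P(1)\,\|\hat m_r-m\|^2+O_P(\varepsilon_n^2).$$
This gives $\|\hat m_r-m\|=O_P(\varepsilon_n)$.

**Selection of $r$.** By (10), the empirical risk of $\hat m_r$ is within $O_P(\varepsilon_n^2)$ of the best. For $q<r$, Theorem 5.1 bounds $\|\hat m_q-m\|$ away from zero. By (10), these models are rejected with probability tending to one. So $\hat m=\hat m_r$ with probability tending to one.

**Factors and extrapolation.** By (3), for every $\beta>0$ the factor errors are $O_P(\varepsilon_n)$ outside sets of $P_j$-measure at most $\beta$. By absolute continuity, the probability that $X_j^*$ falls in such a set tends to zero with $\beta$, uniformly over these sets. Hence $\Delta_{\ell j}(X_j^*)=O_P(\varepsilon_n)$, and
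$$\hat m(X^*)-m(X^*)=\sum_\ell G_\ell(X^*)\bigl(e^{\sum_j\Delta_{\ell j}(X_j^*)}-1\bigr)=O_P(\varepsilon_n).$$
Under Condition U, the remaining assertions follow from Theorem 5.2. ∎
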